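\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Nopt}{N_{\rm opt}}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Limits to improving distributed sequential D-optimal recruitment from a finite data pool}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}\textbf{Abstract}:
In the method of Wang and Chang (2018), $M$ machines draw observations from a common pool without replacement, each by a greedy D-optimality rule. We ask how many observations a better selection could save. Suppose that the dimension is fixed, that every machine's sample becomes large relative to its initial set, and that the final information matrices are asymptotically proportional. Then, whatever the pool, a subset whose confidence ellipsoid has no larger volume needs asymptotically at least $1/(1+e^{-2})=0.8807\ldots$ times as many observations as the machines use. For every $M\ge2$, we construct pools showing that no larger constant is valid in all dimensions. For one machine, proportionality is automatic, and the best constant lies between $0.8807$ and $0.9046$. We also show that proportionality cannot be dropped, and give sufficient conditions for it.
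\end{minipage}
\end{center}

\section{Introduction}

When a large data set is already in storage, the analyst can choose which of its records to analyse. If the error variance is unknown, so is the number of records needed for a prescribed accuracy, and it is natural to recruit them one at a time. \citet{WC} spread this work over $M$ machines. Each machine repeatedly takes the available record that most increases the determinant of its own information matrix, and stops by a rule of the type introduced by \citet{CR}. No record goes to two machines. In their examples, this scheme often needs far fewer observations than random recruitment. However, it is myopic, it never returns a record, and its machines do not consult one another. How much more could a central planner with unlimited computing power save?

The recruitment step is that of \citet{Wynn70} and \citet{Fedorov}. When every design point can be repeated without limit, it is asymptotically D-optimal, and \citet{Madan} give finite-sample guarantees in that setting. These results do not cover a pool in which the best records run out. For such pools, nearly optimal subsets of a given size can be found by rounding a convex relaxation \citep{SX} or by exchanges \citep{LZ}, and \citet{PW} obtain asymptotically optimal subsamples by thinning a stream of independent covariates. These algorithms differ from the one studied here.

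For forward selection without replacement, the closest guarantees that we know rest on submodularity. One machine obtains a fraction $1-1/e$ of the best possible \emph{increase} in the log-determinant \citep{NWF}. The number of records it needs to reach a target is controlled only up to a data-dependent logarithmic factor \citep{Wolsey}. See \citet{ChR} for other criteria, and \citet{Mirz} for distributed selection with a central second stage. The sequential method itself has been extended to heterogeneous sites by \citet{WZC}, while \citet{SC} bound the cost of local stopping for bounded means, where there are no covariates to select.

We show that there is a universal limit, and we find its value. Let the dimension be fixed, let the samples be large relative to the initial sets, and let the machines end with asymptotically proportional information matrices. Wang and Chang's assumptions imply the last property. Then no subset of any pool matches the volume of the machines' confidence ellipsoid with asymptotically fewer than
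\[
\gamma=\frac1{1+e^{-2}}=0.8807\ldots
\]
times as many observations. For every $M\ge2$ this fraction is approached as the dimension grows, under Wang and Chang's stopping rule, and by subsets that are better in every direction. Our comparison is by volume. A competitor who only has to match the longest axis can gain a factor as large as the dimension, as we explain in Section 4.

Section 2 describes the procedure and states the lower bound. Section 3 presents the pools that attain it, and Section 4 gives two examples that mark its scope. Section 5 lists what remains open. The proofs of the theorems are collected in the Appendix.

\section{Distributed D-optimal recruitment in linear models}

We work with the model $Y=x^\top\beta+\epsilon$, where $\beta\in R^p$ and the errors are independent, with mean $0$ and variance $\sigma^2$. A \emph{pool} $\mathcal D$ is a finite family of nonzero covariate vectors, in which a vector may occur several times. For $S\subset\mathcal D$, put $A(S)=\sum_{x\in S}xx^\top$. Let $a^2$ be the $1-\alpha$ quantile of $\chi^2_p$. The least squares confidence ellipsoid based on $S$ is a translate of $\{z:z^\top A(S)z\le a^2\sigma^2\}$, so its volume is proportional to $\{\det A(S)\}^{-1/2}$. We write $\preceq$ for the Loewner order.

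\subsection{Recruitment and stopping}

The $M$ machines start from disjoint subsets of $\mathcal D$, each of size $n_0$ and with a positive-definite information matrix. At each step one machine, with current matrix $B$, takes a record that maximizes the \emph{leverage} $x^\top B^{-1}x$ among those that nobody has taken. This is the D-optimality rule, because $\det(B+xx^\top)=(1+x^\top B^{-1}x)\det B$.

We call any such process a \emph{greedy run}. The order in which the machines act, the treatment of ties and the stopping times are arbitrary. Let $N_j$ and $A_j$ be the final sample size and information matrix of machine $j$, and put $N^*=\sum_jN_j$ and $A^*=\sum_jA_j$. The matrix $A^*$ defines the region $R'_{N^*}$ of \citet{WC}. With equal shares of $a^2$, their stopping rule is
\begin{align}\label{stop}
N_j=\inf\left\{k>n_0:\ \lambda_{\min}(A_{jk})\ge\frac{a^2}{Md^2}\Big(\hat\sigma^2_{jk}+\frac1k\Big)\right\}.
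\end{align}
Here $A_{jk}$ and $\hat\sigma_{jk}^2$ are the information matrix and residual mean square of the first $k$ observations of machine $j$, and $2d$ is the prescribed length of the longest axis. (We read their $\mu_{jk}$ as $\lambda_{\max}(kA_{jk}^{-1})$, as the bound on the axis requires.) Only Theorem \ref{sharp} uses \eqref{stop}.

\subsection{A lower bound for every subset of the pool}

Our benchmark is
\[
\Nopt=\min\{|S|:S\subset\mathcal D,\ \det A(S)\ge\det A^*\}.
\]
We measure the disagreement among the machines by
\[
K=\max_j\frac{\lambda_{\max}(A^{*-1}A_j)}{\lambda_{\min}(A^{*-1}A_j)}\ge1 .
\]
Thus $K=1$ when the $A_j$ are proportional, and in particular when $M=1$. Wang and Chang assume that $A_{jk}/k$ has the same positive-definite limit for all $j$, which gives $K\to1$.

\begin{theorem}\label{lower}
For every $p$ and $\varepsilon>0$ there is a number $r=r(p,\varepsilon)$ with the following property. For every pool in $R^p$, every $M$, and every greedy run with $\min_jN_j\ge rn_0$,
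\begin{itemize}
\item[(1)] $\Nopt\ge(\gamma-\varepsilon)N^*/K$;
\item[(2)] $\{\det A(S)/\det A^*\}^{1/p}\le2-\gamma/K+\varepsilon$ for all $S\subset\mathcal D$ with $|S|\le N^*$.
\end{itemize}
\end{theorem}

When $K\to1$, part (1) says that asymptotically less than $12\%$ of the observations can be saved. Part (2) then gives an asymptotic D-efficiency of at least $1/(2-\gamma)=0.8934\ldots$, and it gives at least $1/2$ with no condition on $K$. No moment, boundedness or conditioning assumption is made on the pool.

The proof is in Appendices A and B. A subset can improve on the machines only by discarding records whose leverage has fallen below that of the best record left in the pool. A record loses leverage when similar records are added. Under the greedy rule, however, adding similar records also forces the best available leverage down. We show that this trade-off keeps the final leverage of a machine's recruits, truncated at the level of its last pick, above roughly $\gamma$ times that level on average.

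\begin{remark}\rm
The benchmark is not special to least squares. Let the errors be normal with known variance, and treat $A^*$ as a fixed target. Suppose that a procedure adaptively reads fewer than $\Nopt$ responses, and returns a set with at most the volume of $\{z:z^\top A^*z\le a^2\sigma^2\}$. Under the prior $N(0,sI_p)$, the posterior is normal with precision $A(S)/\sigma^2+I_p/s$. For large $s$, its determinant is below $\det(A^*/\sigma^2)$ for each of the finitely many possible $S$. Central ellipsoids maximize normal probability for a given volume, so the returned set has posterior probability below $1-\alpha$. Hence its coverage is below $1-\alpha$ for some $\beta$.
\end{remark}

\subsection{Agreement among the machines}

The condition $K\to1$ concerns the end of the run. It is therefore useful that machines which begin in agreement stay in agreement, although they exchange no messages. For positive-definite matrices, let
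\[
J(A,B)=\tr(A^{-1}B)+\tr(B^{-1}A)-2p=\sum_i(\mu_i+\mu_i^{-1}-2),
\]
where the $\mu_i$ are the eigenvalues of $A^{-1}B$. This is twice the Jeffreys divergence between $N(0,A)$ and $N(0,B)$. The machines \emph{take turns} if, in each round, those that have not stopped recruit one record each, in the order $1,\ldots,M$. Let $J_k$ be the largest value of $J$ between two machines after $k$ rounds. Let $\lambda_0$ be the largest leverage that an initially available record has for any initial matrix.

\begin{theorem}\label{balance}
Suppose that the machines take turns. There is a constant $C$, depending only on $p$, such that
\[
J_k\le J_0+C(\lambda_0+\lambda_0^2)
\]
for every pool and every round $k$ in which all machines recruit. Consequently, for fixed $p$, we have $K\to1$ along any sequence of such runs with $J_0\to0$, $\lambda_0\to0$, $\min_jN_j/n_0\to\infty$ and $\max_jN_j/\min_jN_j\to1$.
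\end{theorem}

For example, let $M$ be fixed, let the covariates be bounded, and let $\lambda_{\min}\{A(\mathcal D)/|\mathcal D|\}$ be bounded away from zero. Random initial sets with $n_0\to\infty$ then give $J_0\to0$ and $\lambda_0\to0$ in probability. (Theorem \ref{balance} is proved in Appendix C.)

\section{Pools that attain the bound}

Two machines are enough to make the constant $\gamma$ exact.

\begin{theorem}\label{sharp}
Let $M\ge2$ and $\varepsilon>0$, and let the errors be $N(0,\sigma^2)$. There are a dimension $p$, fixed initial sets with $n_0=p$, pools $\mathcal D_n$ and numbers $d_n\to0$ with the following properties. Let the machines take turns, break ties by any fixed ordering of the distinct vectors, and stop according to \eqref{stop} with $d=d_n$. Then, as $n\to\infty$,
\begin{itemize}
\item[(1)] $N_j/n\to1+e^2$ and $A_j/N_j\to\Sigma$ in probability, where $\Sigma$ is positive-definite and does not depend on $j$; in particular, $K\to1$ in probability;
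\item[(2)] with probability tending to one, there is $S\subset\mathcal D_n$ with $A(S)\succeq A^*$ and $|S|\le(\gamma+\varepsilon)N^*$.
\end{itemize}
\end{theorem}

In part (2), the ellipsoid of $S$, once centred, lies inside that of the machines. Hence the best constant is the same whether ellipsoids are compared by volume or by inclusion.

The construction exploits competition for scarce records. There are $M$ special directions, and each has only $M-1$ highly informative records. Every machine misses out in one direction and sets about repairing this defect alone. It succeeds, so the machines agree when they stop. Meanwhile, they all pass over records that would have repaired the $M$ defects together at a lower total cost. Appendix D gives the details.

A variant shows that even one machine is not asymptotically optimal uniformly over pools, in contrast with the classical setting of unlimited repetition.

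\begin{theorem}\label{single}
For every $\varepsilon>0$ there are a dimension $p$ and a sequence of pools and greedy runs, with $M=1$, $n_0=p$ and $N^*\to\infty$, such that $\Nopt\le(256/283+\varepsilon)N^*$.
\end{theorem}

\section{Further examples}

Let $\be_1,\be_2,\ldots$ denote the coordinate vectors.

\subsection*{Machines that disagree}

The factor $1/K$ in Theorem \ref{lower} (1) has the right order. Take $M=2$, $p=3$ and $h\ge2$, with initial matrices $\diag(1,hn,hn)$ and $\diag(hn,1,hn)$. Let the pool also contain many copies of $\be_1$, $\be_2$ and $(h/2)^{1/2}\be_3$. For $n$ rounds, machine $j$ takes only $\be_j$, so $K\to h$ as $n\to\infty$. These $2n$ records multiply the pooled determinant by at most $(1+1/h)^2\le1+3/h$. On the other hand, $k$ copies of the third vector multiply it by $1+k/(4n)$. Thus $\Nopt/N^*\le6/K+o(1)$.

\subsection*{Matching only the longest axis}

Take $M=1$ and many copies of $h^{1/2}\be_1,\ldots,h^{1/2}\be_{p-1},\be_p$, where $h>1$. Starting from one copy of each, the machine cycles through these vectors, and its smallest eigenvalue is $n$ when $N^*=pn$. The same value is reached with $n$ copies of $\be_p$ and $\lceil n/h\rceil$ copies of each other vector. For large $h$, this is about $N^*/p$ records. The saving comes from lengthening the other $p-1$ axes, and it explains why a dimension-free comparison must take those axes into account.

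\section{Discussion and closing remarks}

For large samples in a fixed dimension, and for machines that end in agreement, no selection method attains the same volume with a saving above $1/(1+e^2)$ of the observations, up to a vanishing term. With two or more machines, savings arbitrarily close to this fraction occur. The lower bound uses only the fact that each machine is greedy in a shrinking pool, so it holds for any schedule and any stopping rule.

Three questions remain. For one machine, we have only located the best constant in $[\gamma,256/283]$. Our examples need $p\to\infty$ to approach $\gamma$, and we do not know the best constant for a given $p$. Finally, the number $r(p,\varepsilon)$ comes from a compactness argument, which gives no rate.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A. Properties of the records recruited by one machine}

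Let $B_0$ be positive-definite and let $x_1,\ldots,x_n\in R^p$ be nonzero. Put
\[
B_k=B_0+\sum_{i\le k}x_ix_i^\top,\qquad \ell_k=x_k^\top B_{k-1}^{-1}x_k,\qquad h_k=x_k^\top B_n^{-1}x_k .
\]
We call the sequence \emph{greedy} if
\begin{align}\label{greedy}
x_i^\top B_{k-1}^{-1}x_i\le\ell_k\qquad(1\le k\le i\le n).
\end{align}
The recruits of any machine in a greedy run have this property, because $x_i$ was available when $x_k$ was chosen. By \eqref{greedy}, $\ell_k$ is nonincreasing.

\begin{lemma}\label{decay}
There is a constant $C_p$ such that every greedy sequence satisfies $k\ell_k\le C_p$ and $B_i\preceq(i/k)^{C_p}B_k$ for $p<k\le i\le n$.
\end{lemma}

\noindent{\bf Proof.} The first step is a crude form of the growth bound for Cholesky factorization with pivoting \citep[see][]{Higham}. The matrix with entries $x_k^\top B_{k-1}^{-1}x_i/\ell_k$, $1\le k,i\le p+1$, is singular and has unit diagonal. By the Cauchy--Schwarz inequality and \eqref{greedy}, its entries with $i>k$ are at most $1$ in absolute value. For $i<k$ we have $x_i^\top B_{k-1}^{-1}x_i\le1$, so those entries are at most $\ell_{p+1}^{-1/2}$ in absolute value. Every term of the determinant except the diagonal one contains an entry with $i<k$. Hence $\ell_{p+1}\le b:=\{(p+1)!\}^2$.

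For $p<k\le n/2$, the arithmetic--geometric mean inequality and \eqref{greedy} give
\[
(1+\ell_{2k})^k\le\det(B_{k-1}^{-1}B_{2k-1})\le(1+k\ell_k/p)^p .
\]
Since $y/(1+y)\le\log(1+y)\le y^{1/2}$, we obtain $2k\ell_{2k}\le2(1+b)(pk\ell_k)^{1/2}$. By induction, $k\ell_k\le4p(1+b)^2$ for $k=2^m(p+1)$. By monotonicity, $C_p=8p(1+b)^2$ serves for all $k>p$. The second assertion follows from $B_m\preceq(1+\ell_m)B_{m-1}$. \done

The next lemma is the central step. It describes a greedy sequence in continuous time. One should think of $P$ as the information in the records to be discarded, $\theta$ as their number, $Q$ as the remaining information, and $L$ as the leverage of the current pick. Put $c=1-\gamma=1/(1+e^2)$.

\begin{lemma}\label{fluid}
Let $0<\delta<1$. On $[\delta,1]$, let $P$ and $Q$ be Lipschitz, nondecreasing, positive-semidefinite matrix functions, with $B=P+Q$ positive-definite. Let $\theta$ be Lipschitz, with $\theta(\delta)=0$ and $\chi=\theta'\in[0,1]$. Let $L\ge0$ be bounded and nonincreasing. Suppose that, for almost every $t$ and all $s\in[\delta,t]$,
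\begin{align}\label{hyp}
\tr\{B(s)^{-1}P'(t)\}\le\chi(t)L(s),\qquad \tr\{B(s)^{-1}Q'(t)\}\le\{1-\chi(t)\}L(s),
\end{align}
with equality in both when $s=t$. Then $(1-\delta)L(1)\le p$, and
\[
\tr\{B(1)^{-1}P(1)\}\ge\{\theta(1)-c(1-\delta)\}L(1).
\]
\end{lemma}

\noindent{\bf Proof.} We use the Frobenius inner product and norm. Relations involving time derivatives hold almost everywhere.

\smallskip\noindent{\it Step 1: local inequalities.} Put $R_1=B^{-1/2}P'B^{-1/2}$, $R_0=B^{-1/2}Q'B^{-1/2}$, $R=R_1+R_0$ and $\Lambda=-L'$. Equality in \eqref{hyp} gives $\tr R_1=\chi L$ and $\tr R=L$. Differentiating \eqref{hyp} in $s$ from the left, at $s=t$, gives
\[
\langle R_1,R\rangle\le\chi\Lambda,\qquad\langle R_0,R\rangle\le(1-\chi)\Lambda .
\]
In particular, $\Lambda\ge\|R\|^2\ge L^2/p$. If $L(1)>0$, then $1/L$ is nondecreasing with derivative at least $1/p$. This proves the first assertion.

For $w\in[0,1]$, put $\omega=\chi+(1-\chi)e^{-2w}$. Since $\langle R_1,R_0\rangle\ge0$ and $2e^{-w}\le1+e^{-2w}$,
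\begin{align}\label{energy}
\|R_1+e^{-w}R_0\|^2\le\langle R_1+e^{-2w}R_0,R\rangle\le\omega\Lambda .
\end{align}

\noindent{\it Step 2: a potential.} For $w,y\in[0,1]$, define $\eta=\eta(w,y)\in[0,1]$ and $V$ by
\[
1-y=(1-\eta)e^{w\eta},\qquad V(w,y)=(1-w)\eta+w\eta^2/2 .
\]
We have $\partial y/\partial\eta=e^{w\eta}(1-w+w\eta)$. Hence $(w,\eta)\mapsto(w,y)$ is a homeomorphism of the unit square, with a smooth inverse in the interior. Implicit differentiation gives
\[
V_y=e^{-w\eta},\qquad V_w=-\eta^2/2,
\]
so $V$ is continuously differentiable on the closed square. Moreover, $V\ge0$, $V(0,y)=y$ and $V(1,y)=\eta^2/2$. By the definition of $\eta$ and the convexity of the exponential,
\begin{align}\label{Vfacts}
(1-y)V_y=1-\eta,\qquad yV_y=e^{-w\eta}-1+\eta\le e^{-w}\eta .
\end{align}

Let $Z=B^{-1/2}PB^{-1/2}$, so that $0\preceq Z\preceq I$. With $\Omega=(B^{-1/2})'B^{1/2}$, we have $Z'=R_1+\Omega Z+Z\Omega^\top$ and $\Omega+\Omega^\top=-R$. For a locally Lipschitz function $w(t)\in[0,1]$, put $F=\tr V(w,Z)$ and $H=\eta(w,Z)$, where the functions act on the eigenvalues of $Z$. The chain rule $F'=w'\tr V_w(w,Z)+\tr\{V_y(w,Z)Z'\}$ holds for polynomials, and hence for $V$ by approximation in $C^1$. Using \eqref{Vfacts} and then \eqref{energy}, we obtain
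\begin{align}
F'&=-\tfrac12w'\|H\|^2+\langle(I-Z)V_y(w,Z),R_1\rangle-\langle ZV_y(w,Z),R_0\rangle\nonumber\\
&\ge-\tfrac12w'\|H\|^2+\chi L-\langle H,R_1+e^{-w}R_0\rangle\nonumber\\
&\ge-\tfrac12w'\|H\|^2+\chi L-\kappa\Lambda-\frac{\omega}{4\kappa}\|H\|^2\qquad\text{for every }\kappa>0.\label{Fprime}
\end{align}

\noindent{\it Step 3: the choice of $w$ and $\kappa$.} Put $g(t)=\theta(t)-c(t-\delta)$. We may assume that $g(1)>0$. Let $t_0$ be the last zero of $g$. Put $m(w)=\gamma+ce^{2w}$, so that $m(0)=1$ and $m(1)=2\gamma$. Solve
\[
w'=-\frac{\omega\,m(w)}{2g},\qquad w(1)=0,
\]
backwards in time. On compact subsets of $(t_0,1]$, the right side is bounded, measurable in $t$ and Lipschitz in $w\in[0,1]$, so this is possible. If $w$ reaches $1$ at a time $t_1>t_0$, set $w=1$ on $(t_0,t_1]$. Otherwise put $t_1=t_0$. Finally, let $\kappa=g/m(w)$.

On $(t_1,1)$ we have $w'=-\omega/(2\kappa)$ and
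\[
\kappa'=\frac{\chi-c+ce^{2w}\omega}{m(w)}=\chi .
\]
On $(t_0,t_1)$ we have $w'=0$, $F=\|H\|^2/2$ and $\kappa'=(\chi-c)/(2\gamma)=\chi-\omega/2$.

\smallskip\noindent{\it Step 4: monotonicity.} Let $\Phi=F-\kappa L$. By \eqref{Fprime},
\[
\Phi'\ge(\chi-\kappa')L-\frac12\Big(w'+\frac\omega{2\kappa}\Big)\|H\|^2=
\begin{cases}0&\text{on }(t_1,1),\\ -\omega\Phi/(2\kappa)&\text{on }(t_0,t_1).\end{cases}
\]
Let $E(t)=\exp\{-\int_t^{t_1}\omega/(2\kappa)\}$ for $t<t_1$, and $E(t)=1$ otherwise. Then $(E\Phi)'\ge0$. The functions $E$, $F$ and $\kappa$ are locally Lipschitz on $(t_0,1]$, and $L$ is nonincreasing. Thus the singular part of $E\Phi$, including its jumps, is also nondecreasing, and $E\Phi$ is nondecreasing on $(t_0,1]$. As $t\downarrow t_0$, we have $E\Phi\ge-gL\to0$. Therefore $0\le\Phi(1)=\tr Z(1)-g(1)L(1)$. \done

\begin{lemma}\label{average}
For every $p$ and $\varepsilon>0$, every sufficiently long greedy sequence in $R^p$ satisfies
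\[
\frac1n\sum_{k=1}^n\min(h_k/\ell_n,1)\ge\gamma-\varepsilon\qquad\text{and}\qquad n\ell_n\le p+\varepsilon .
\]
The required length depends only on $p$ and $\varepsilon$.
\end{lemma}

\noindent{\bf Proof.} Suppose that there are counterexamples with $n\to\infty$. After a linear change of coordinates, $B_n=I$. By Lemma \ref{decay}, we may assume that $n\ell_n\to L_1\in[0,C_p]$. Fix a small $\delta>0$.

First let $L_1=0$. For $k>\delta n$, we have $h_k\ge\ell_k\prod_{i\ge k}(1+\ell_i)^{-1}\ge\ell_ke^{-n\ell_k}$. If $n\ell_k\le\delta$, this is at least $e^{-\delta}\ell_n$. Otherwise $nh_k\ge\delta e^{-C_p/\delta}\ge n\ell_n$ for large $n$. The average in the lemma is then at least $(1-\delta)e^{-\delta}>\gamma$. Both assertions hold for large $n$, which is a contradiction.

Now let $L_1>0$, and put $T=\{k>\delta n:h_k<\ell_n\}$. For $t\in[\delta,1]$, define
\begin{gather*}
P_n(t)=\sum_{k\in T,\,k\le nt}x_kx_k^\top,\qquad Q_n(t)=B_{\lfloor nt\rfloor}-P_n(t),\\
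\theta_n(t)=|T\cap[1,nt]|/n,\qquad L_n(t)=n\ell_{\lfloor nt\rfloor}.
\end{gather*}
For $k>\delta n$, we have $|x_k|^2=h_k\le\ell_k\le C_p/(\delta n)$. Along a subsequence, therefore, $P_n,Q_n,\theta_n$ converge uniformly to Lipschitz functions $P,Q,\theta$. By Helly's theorem, we may also assume that $L_n$ converges pointwise to a bounded nonincreasing $L$, with $L(1)=L_1$. Lemma \ref{decay} gives $B=P+Q\succeq\delta^{C_p}I$.

Let $\delta\le s\le t<u\le1$ and $nt<k\le nu$. Then
\[
x_k^\top B_{\lfloor ns\rfloor}^{-1}x_k\le\ell_{\lfloor ns\rfloor},\qquad x_k^\top B_{\lfloor nt\rfloor}^{-1}x_k\ge\ell_k\ge\ell_{\lfloor nu\rfloor}.
\]
Summing over such $k$ in $T$ and passing to the limit, we find
\begin{align*}
\tr[B(s)^{-1}\{P(u)-P(t)\}]&\le L(s)\{\theta(u)-\theta(t)\},\\
\tr[B(t)^{-1}\{P(u)-P(t)\}]&\ge L(u)\{\theta(u)-\theta(t)\}.
\end{align*}
Summing over $k\notin T$ gives the same relations for $Q(t)$ and $t-\theta(t)$. Divide by $u-t$ and let $u\downarrow t$, at a point where $P,Q,\theta$ are differentiable and $L$ is continuous. This yields \eqref{hyp}, with equality at $s=t$.

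By Lemma \ref{fluid}, $L_1\le p/(1-\delta)$, and the lower limit of the average is at least
\[
\frac{\tr P(1)}{L_1}+1-\delta-\theta(1)\ge\gamma(1-\delta).
\]
For small $\delta$, this is again a contradiction. \done

\subsection*{B. Proof of Theorem \ref{lower}}

We compare leverages with a threshold, as in the equivalence theorem of \citet{KW} and its version for bounded designs \citep{Wynn82}. Below, $o(1)$ denotes a quantity that tends to $0$ as $r\to\infty$, uniformly over all runs in dimension $p$.

Let $\mathcal C$ be the set of all $N^*$ records held by the machines. Put $g(x)=x^\top A^{*-1}x$, so that $\sum_{x\in\mathcal C}g(x)=p$. The arithmetic--geometric mean inequality gives
\begin{align}\label{amgm}
p\{\det A(S)/\det A^*\}^{1/p}\le\sum_{x\in S}g(x).
\end{align}
If $\mathcal C=\mathcal D$, the right side is below $p$ for every proper subset, and both assertions are immediate. Otherwise let $\lambda=\max_{x\in\mathcal D\setminus\mathcal C}g(x)>0$ and $U=\sum_{x\in\mathcal C}\min\{g(x)/\lambda,1\}$. Then
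\begin{align}\label{dual}
\sum_{x\in S}g(x)\le\lambda|S|+\sum_{x\in\mathcal C}\{g(x)-\lambda\}_+=p+\lambda(|S|-U).
\end{align}

Let $\ell^{(j)}$ be the leverage of the last recruit of machine $j$ when it was taken. Every $x\notin\mathcal C$ satisfies $x^\top A_j^{-1}x\le\ell^{(j)}$. Let $\mu_j^-$ and $\mu_j^+$ be the extreme eigenvalues of $A^{*-1}A_j$. Then $\mu_j^-A_j^{-1}\preceq A^{*-1}\preceq\mu_j^+A_j^{-1}$. Hence $\lambda\le\mu_j^+\ell^{(j)}$, and
\[
\min\{g(x)/\lambda,1\}\ge K^{-1}\min\{x^\top A_j^{-1}x/\ell^{(j)},1\}.
\]
Sum this over the $N_j-n_0$ recruits of machine $j$, apply Lemma \ref{average}, and sum over $j$. We obtain $U\ge\{\gamma-o(1)\}N^*/K$. If $\det A(S)\ge\det A^*$, then \eqref{amgm} and \eqref{dual} force $|S|\ge U$. This proves (1).

For (2), let $\rho_j=N_j/N^*$. Convexity of matrix inversion gives $A^{*-1}\preceq\sum_j\rho_j^2A_j^{-1}$. By Lemma \ref{average},
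\[
\lambda\le\sum_j\rho_j^2\ell^{(j)}\le\{p+o(1)\}/N^* .
\]
For $|S|\le N^*$, the right side of \eqref{dual} is thus at most $p\{2-\gamma/K+o(1)\}$. \done

\subsection*{C. Proof of Theorem \ref{balance}}

Expanding $(A^{-1}-B^{-1})B(A^{-1}-B^{-1})\succeq0$ shows that
\begin{align}\label{tangent}
A^{-1}BA^{-1}\succeq2A^{-1}-B^{-1}.
\end{align}
Fix $i<j$. In round $k$, let machine $i$ have matrix $A$ and take $x$, and let machine $j$ have matrix $B$ and take $y$. Write $\ell_k=x^\top A^{-1}x$ and $\tilde\ell_k=y^\top B^{-1}y$, with $\tilde\ell_0=\lambda_0$. The Sherman--Morrison formula and \eqref{tangent} give
\begin{align*}
\tr\{(A+xx^\top)^{-1}(B+yy^\top)\}-\tr(A^{-1}B)&\le y^\top A^{-1}y-\frac{x^\top A^{-1}BA^{-1}x}{1+\ell_k}\\
&\le y^\top A^{-1}y+x^\top B^{-1}x-2\ell_k+2\ell_k^2 .
\end{align*}
Since $y$ was available when $x$ was chosen, $y^\top A^{-1}y\le\ell_k$. Since $x$ was available to machine $j$ in the previous round, or initially when $k=1$, we have $x^\top B^{-1}x\le\tilde\ell_{k-1}$. Adding the displayed inequality with the two machines interchanged, we see that round $k$ increases $J$ by at most
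\[
2(\tilde\ell_{k-1}-\tilde\ell_k)+2\ell_k^2+2\tilde\ell_k^2 .
\]
By Lemma \ref{decay}, $\sum_k\ell_k^2\le p\lambda_0^2+\int_0^\infty\min(\lambda_0,C_p/t)^2dt=p\lambda_0^2+2C_p\lambda_0$, and likewise for $\tilde\ell_k$. The total increase is therefore at most $(2+8C_p)\lambda_0+4p\lambda_0^2$.

For the last assertion, apply this bound at the last round in which all machines recruit. By Lemma \ref{decay}, each matrix grows afterwards by a factor of at most $\{(\max_jN_j-n_0)/(\min_jN_j-n_0)\}^{C_p}$ in the Loewner order, and this factor tends to $1$. Hence all eigenvalues of all $A_i^{-1}A_j$ tend to $1$ uniformly, and $K\to1$. \done

\subsection*{D. Proofs of Theorems \ref{sharp} and \ref{single}}

\noindent{\bf The vectors.} Fix $\zeta\in(1/2,1)$ with $\gamma/\zeta^2<\gamma+\varepsilon$, and put $\tau=1+e^2$. Let $p=M+q$, and denote the coordinate vectors by $\be_1,\ldots,\be_M,\bff_1,\ldots,\bff_q$. Define $C^1$ functions $u,v$ on $[0,\tau]$ by
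\[
u(t)=\frac t{2e},\quad v(t)=1\quad(t\le2);\qquad u(t)=\frac{\sqrt{t-1}}e,\quad v''(t)=\frac{v(t)}{4q(t-1)^2}\quad(t>2).
\]
Then $u''/u+qv''/v=0$, $u(\tau)=1$, $u'(\tau)=1/(2e^2)$ and $v(\tau)>1$. As $q\to\infty$, uniformly on $[2,\tau]$,
\begin{align}\label{qlimit}
v(t)\to1,\qquad qv'(t)\to\frac14\Big(1-\frac1{t-1}\Big),\qquad q\{v(\tau)-1\}\to\frac{e^2-3}4 .
\end{align}
Since $u'/u\ge1/(2e^2)$, the ratio $u/v$ is strictly increasing when $q$ is large.

With all choices of signs, let
\begin{align*}
\mathcal X_j&=\Big\{\pm u'(s)^{1/2}\be_j+v'(s)^{1/2}\sum_k\pm\bff_k:\ 2\le s\le\tau\Big\},\\
\mathcal Z&=\Big\{\Big(\frac\zeta{Me^2}\Big)^{1/2}\sum_i\pm\be_i+\Big(\frac{\zeta\{v(\tau)-1\}}{e^2}\Big)^{1/2}\sum_k\pm\bff_k\Big\},
\end{align*}
and put $\mathcal X=\mathcal Z\cup\bigcup_j\mathcal X_j$ and $\varphi(W)=\max_{x\in\mathcal X}x^\top Wx$. Let $D_j(t)$ be the diagonal matrix with entry $u(t)$ at $\be_j$, entry $1$ at every other $\be_i$, and entry $v(t)$ at every $\bff_k$. Averaging over signs shows that $D_j'(t)$ lies in the convex hull $\mathcal K$ of $\{xx^\top:x\in\mathcal X\}$.

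\medskip\noindent{\bf The path $D_j$ is greedy.} We claim that, for large $q$,
\begin{align}\label{ideal}
\tr\{D_j(t)^{-1}D_j'(t)\}=\varphi\{D_j(t)^{-1}\}\qquad(0<t\le\tau),
\end{align}
and that for $t\le1$ the only maximizers in $\mathcal X$ are $\pm(2e)^{-1/2}\be_j$.

Relative to $D_j(t)$, a vector of $\mathcal X_j$ with parameter $s$ has leverage $\psi(s,t)=u'(s)/u(t)+qv'(s)/v(t)$. The left side of \eqref{ideal} is $\psi(t,t)$. The derivative
\[
\frac{\partial\psi}{\partial s}=\frac{u''(s)}{u(s)}\left\{\frac{u(s)}{u(t)}-\frac{v(s)}{v(t)}\right\}
\]
is zero for $s<2$, nonnegative for $s<t$, and negative for $s>\max(t,2)$. Hence the maximum over $\mathcal X_j$ is $\psi(t,t)$. For $i\ne j$, a vector of $\mathcal X_i$ has leverage $u'(s)+qv'(s)/v(t)\le\psi(s,t)$, with strict inequality when $t<\tau$.

By \eqref{qlimit}, uniformly in $t$ as $q\to\infty$, a vector of $\mathcal Z$ has leverage
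\[
\zeta\left\{\frac{1/u(t)-1}{Me^2}+\frac{1+e^{-2}}4+o(1)\right\},
\]
whereas
\[
\psi(t,t)\ge\psi(\tau,t)=\frac{1/u(t)-1}{2e^2}+\frac{1+e^{-2}}4+o(1).
\]
Since $M\ge2$ and $\zeta<1$, the claim follows. We now fix such a $q$.

\medskip\noindent{\bf The pool and the first rounds.} Put $\nu=1/(2eM)$. The initial set of machine $j$ consists of $(i\nu)^{1/2}\be_{j+i}$ for $1\le i\le M$, with indices modulo $M$, and $(\nu/2)^{1/2}\bff_k$ for $1\le k\le q$. Besides the initial sets, $\mathcal D_n$ contains
\begin{itemize}
\item the \emph{heavy} records: $M$ copies of each $(n-\nu/2)^{1/2}\bff_k$, and $M-1$ copies of each $n^{1/2}\be_i$;
\item $11Mn$ copies of each vector in $\mathcal Z$, and of each vector in $\bigcup_j\mathcal X_j$ whose parameter $s$ is a multiple of $1/n$.
\end{itemize}
Records of the second kind do not run out in the period considered. Let $n$ be large, and ignore the stopping rule for the moment.

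A heavy record has leverage of order $n$ for a machine that holds no copy of it, and leverage below $1$ otherwise. All other leverages are bounded. In the first $q$ rounds, each machine therefore takes one heavy record in each direction $\bff_k$, at leverage $2n/\nu-1$. In the $i$th of the next $M-1$ rounds, machine $j$ takes $n^{1/2}\be_{j+i}$, at leverage $n/(i\nu)$. Each of these rounds uses one copy of every $n^{1/2}\be_l$, so the desired record is always available, and no heavy record remains afterwards.

Let $B_k$ be the matrix of machine $j$ after $k-1$ further rounds. Then $B_1=nD_j(1/n)+\Delta_j$, where $\Delta_j$ is a fixed nonnegative diagonal matrix supported on the directions $\be_i$, $i\ne j$. Adding $\Delta_j$ increases no leverage and leaves that of $\be_j$ unchanged. By the claim and induction, $B_k=nD_j(k/n)+\Delta_j$ for $1\le k\le n$.

\medskip\noindent{\bf The later rounds.} We next show that
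\begin{align}\label{track}
\varepsilon_n:=\max_j\sup_{1\le t\le\tau}\|B_{\lfloor nt\rfloor}/n-D_j(t)\|\longrightarrow0 .
\end{align}
The increments of $B_k$ are bounded. Hence every subsequence of $B_{\lfloor nt\rfloor}/n$ has a further subsequence that converges uniformly to a Lipschitz function $G\succeq D_j(1)$, with $G(1)=D_j(1)$ and $G'\in\mathcal K$ almost everywhere. For $nt\le k\le n(t+h)$, we have $nB_k^{-1}=G(t)^{-1}+O(h)+o(1)$, and the machine maximizes $x^\top B_k^{-1}x$ over a grid that becomes dense in $\mathcal X$. Summing over $k$, and letting $n\to\infty$ and then $h\to0$, gives $\tr(G^{-1}G')=\varphi(G^{-1})$ almost everywhere.

Write $D=D_j$. By \eqref{tangent}, and because $G',D'\in\mathcal K$,
\[
\{\tr(G^{-1}D)\}'\le\tr(G^{-1}D')-2\tr(G^{-1}G')+\tr(D^{-1}G')\le\varphi(D^{-1})-\varphi(G^{-1}).
\]
By \eqref{ideal}, the same holds with $G$ and $D$ interchanged. Thus $J(G,D)$ is nonincreasing. It vanishes at $t=1$, so $G=D$. This proves \eqref{track}.

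\medskip\noindent{\bf The stopping times.} Put $\delta_n=\varepsilon_n+n^{-1/4}$, and define $d_n$ by $a^2\sigma^2/(Md_n^2)=n(1-\delta_n)$. Machine $j$ stops as soon as
\[
\lambda_{\min}(A_{jk})/n\ge(1-\delta_n)W_k,\qquad W_k=(\hat\sigma_{jk}^2+1/k)/\sigma^2 .
\]
Its sequence of covariates is deterministic. By the independence of recursive residuals \citep{BDE}, the variables $(k-p)\hat\sigma_{jk}^2/\sigma^2$ are the partial sums of independent $\chi_1^2$ variables. We may therefore regard $(W_k)$ as a single process whose law does not depend on $n$. Almost surely, $W_k\to1$ and $\inf_kW_k>0$; also $W_k-1=O_P(k^{-1/2})$.

Note that $\lambda_{\min}\{D_j(t)\}=u(t)$, and that $B_k$ is based on $k+2p-2$ observations. Fix $\delta\in(0,1)$. A stop at or before $B_{\lfloor\delta n\rfloor}$ requires $(1-\delta_n)\inf_kW_k\le u(\delta)$. The limiting probability of this event tends to $0$ with $\delta$. A stop between $B_{\lfloor\delta n\rfloor}$ and $B_{\lfloor(\tau-\delta)n\rfloor}$ has probability tending to $0$, because $u(\tau-\delta)<1$. Finally,
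\[
\lambda_{\min}(B_{\lfloor\tau n\rfloor})/n\ge1-\varepsilon_n\ge(1-\delta_n)(1+n^{-1/4}),
\]
so the machine has stopped by then with probability tending to $1$. It follows that, in probability,
\[
N_j/n\to\tau,\qquad A_j/n\to D_j(\tau)=\diag\{I_M,v(\tau)I_q\}.
\]
The last matrix does not depend on $j$. This proves Theorem \ref{sharp} (1).

\medskip\noindent{\bf The better subset.} Let $S$ consist of the initial sets, the heavy records, and $\lceil Me^2n/(2^p\zeta^2)\rceil$ copies of each of the $2^p$ vectors in $\mathcal Z$. Then
\[
\frac{A(S)-A^*}n\longrightarrow(\zeta^{-1}-1)\diag\big[I_M,\ M\{v(\tau)-1\}I_q\big]
\]
in probability, and the limit is positive-definite. Moreover, $|S|/N^*\to e^2/(\zeta^2\tau)=\gamma/\zeta^2<\gamma+\varepsilon$. This proves Theorem \ref{sharp} (2). \done

\noindent{\bf Proof of Theorem \ref{single}.} Use the same construction with $M=1$ and without $\mathcal Z$, with the following changes. Put $b=(4/3)^4$ and $\tau=1+3b=283/27$. Keep $u$ and $v$ as above on $[0,1+b]$, and continue both along their tangents on $[1+b,\tau]$. We still have $u''\le0$ and $u''/u+qv''/v=0$, and $u/v$ is increasing for large $q$. Thus $\psi(s,t)$ is maximal at $s=t$. For $t\le1$, it is strictly decreasing on $[2,1+b]$ and constant afterwards. There are no other vectors in $\mathcal X$, so the claim \eqref{ideal}, the description of the first rounds and \eqref{track} hold as before.

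Stop the machine at $B_{\lfloor\tau n\rfloor}$. For $y\in(3b,\tau)$, let $S$ consist of the initial set, the heavy records, and $yn+O(1)$ records with parameter $s\ge1+b$, spread equally over the signs. As $n\to\infty$,
\[
\log\frac{\det A(S)}{\det A^*}\longrightarrow\log\frac{yu'(\tau)}{u(\tau)}+q\log\frac{1+yv'(\tau)}{v(\tau)} .
\]
Here $u'(\tau)/u(\tau)=1/(4b)$. As $q\to\infty$, we have $qv'(\tau)\to(1-1/b)/4$ and $q\{v(\tau)-1\}\to\{3(b-1)-\log b\}/4$. The displayed limit therefore tends to
\[
\log\frac y{4b}+\frac{(y-3b)(1-1/b)}4+\frac{\log b}4 .
\]
This expression is strictly increasing in $y$ and vanishes at $y=3b$. Hence $\det A(S)>\det A^*$ when first $q$ and then $n$ are large. Since $|S|/N^*\to y/\tau$ and $3b/\tau=256/283$, it remains to choose $y$ close to $3b$. \done

\end{document}
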